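# TAYLOR EXPANSIONS OF THE OPTIMAL VALUE FUNCTION AND LIPSCHITZIAN NEARLY OPTIMAL SOLUTIONS IN SMOOTH PROGRAMMING: THE DIMENSION OF THE EXCEPTIONAL SET

Claude

*Autonomous unpublished manuscript*

We study a program with $C^k$ data, $n$ variables and $q$ parameters, whose objective is the maximum of one or finitely many smooth functions. We assume inf-compactness and a regularity condition weaker than that of Mangasarian-Fromovitz, but no second-order condition. Let $1\le r\le k$, $k\ge2$. At all feasible parameters outside a set of Hausdorff dimension at most
$$q-1+\frac{rn}{k}+\frac{r-1}{k-1},$$
the optimal value has a Taylor expansion of order $r$, and every optimal solution extends to a feasible selection which is differentiable at that parameter and optimal to order $r$. The last term disappears when the data are affine in the parameters. In this class of programs, both bounds are best possible whenever they do not exceed $q$.

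Key words: Mathematical programming, optimal value function, directional derivative, Lipschitzian solutions, Hausdorff dimension.

## 1. INTRODUCTION

The object of this paper is the parametric program

$$P(t):\qquad \begin{array}{ll}\min & f(x,t)=\max_{i\in K}f_i(x,t),\quad x\in R^n\\ \text{s.t.} & f_i(x,t)\le 0,\quad i\in I\\ & f_i(x,t)=0,\quad i\in J\end{array}$$

where $t$ ranges over an open set $T\subset R^q$, the index sets $K\neq\emptyset$, $I$, $J$ are finite and disjoint, and the $f_i$ are of class $C^k$ on $R^n\times R^q$, with $n,q\ge1$ and $k\ge2$. Its optimal value is $p(t)$.

Gauvin-Janin [8] treat a smooth objective with right-hand sides $tu_i$, for a fixed direction $u$. Under a weak second-order sufficient condition they obtain Lipschitzian solutions, and from these a multiplier formula for the directional derivative of $p$. They close by raising the question of derivatives in the absence of second-order conditions.

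The theory of Shapiro [15], Auslender-Cominetti [1] and Bonnans-Shapiro [4] also rests on such conditions, or assumes the existence of Lipschitzian nearly optimal solutions. Janin [10] replaces them by a constant rank condition. Without hypotheses of this kind one has estimates, as in Gauvin-Tolle [9] and recently Mao-Ye [11]. The genericity theorem of Spingarn-Rockafellar [16] needs a perturbation of the objective and of all the constraints, so it gives no information along a prescribed line.

We determine how often the classical conclusions can fail when there is no second-order condition. For $1\le r\le k$, put

$$d=\frac{rn}{k}+\frac{r-1}{k-1}\ \text{ in general},\qquad d=\frac{rn}{k}\ \text{ if the data are affine in } t. \tag{1}$$

Under the assumptions $A_1$ and $A_2$ of Section 2, Theorem 3 gives a set of dimension at most $q-1+d$ such that, at every feasible parameter outside it:

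- $p$ has a Taylor expansion of order $r$;
- every optimal solution extends to a feasible selection, differentiable at that parameter and optimal to order $r$;
- the classical formulas for the first derivative and, if $r\ge2$, for the second derivative hold at every optimal solution.

For $C^\infty$ data and one parameter, this holds to all orders outside a set of dimension zero. Theorem 4 shows that neither value of $d$ can be lowered when $d\le1$. For $r=1$ the examples have the form considered in [8]; for $r\ge2$ their objective is a maximum of two functions. Unlike the results of [8], ours say nothing about a parameter value fixed in advance.

The closest earlier work is that of Yomdin [19], [20]. He introduced the study of maximum functions through semialgebraic approximation, and their higher-order differentiability almost everywhere, for sufficiently smooth families, belongs to that theory. Approximation on cubes in $(x,t)$ suggests the exponent $r(n+1)/k$. To reach (1) we need a bound for lower envelopes, in the spirit of Davenport-Schinzel [5], which survives small Lipschitz perturbations. The selections come from a weighted form of the decomposition of A. P. Morse [13]; another parametric form is in Moreira [12]. To my knowledge, the exponents (1), their optimality and the existence of these selections are new.

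## 2. ASSUMPTIONS AND PRELIMINARIES

Let $R(t)$ and $S(t)$ be the sets of feasible and of optimal solutions, and let $T_0=\{t\in T\mid R(t)\ne\emptyset\}$. We write $\pi(x,t)=t$, and $\dim$ for Hausdorff dimension. We say that $p$ has an *expansion of order $r$* at $t$ if $p(t+h)=P(h)+o(|h|^r)$ for a polynomial $P$ of degree at most $r$.

At a feasible point, $i\in K$ is active if $f_i=f$, and $i\in I\cup J$ is active if $f_i=0$. Put $L(x,t,\lambda)=\sum_i\lambda_if_i(x,t)$. A multiplier is a vector $\lambda$ which vanishes on the inactive indices, is nonnegative on $K\cup I$, and satisfies $\nabla_xL=0$. The multipliers with $\sum_K\lambda_i=1$ form $\Omega_1(x,t)$, and those with $\sum_K\lambda_i=0$ form $\Omega_0(x,t)$.

The first assumption is inf-compactness.

$A_1$: For every compact $T'\subset T$ and every $c$, the set $\{(x,t)\mid t\in T',\ x\in R(t),\ f(x,t)\le c\}$ is compact.

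The second concerns the perturbation.

$A_2$: $\nabla_tL(x^*,t,\lambda)\neq0$ whenever $t\in T_0$, $x^*\in S(t)$ and $0\ne\lambda\in\Omega_0(x^*,t)$.

It follows from the Mangasarian-Fromovitz condition $\Omega_0=\{0\}$, and also from the condition $H_2$ of [8], that $\lambda^Tu>0$ on $\Omega_0\setminus\{0\}$. It holds automatically when all the right-hand sides are independent parameters.

If $\Omega_0(x^*,t)=\{0\}$ at an optimal solution, then $\Omega_1(x^*,t)$ is nonempty and compact. Moreover, by Robinson [14],

$$\operatorname{dist}(x',R(t'))\le c\,\omega(x',t')\quad\text{for }(x',t')\text{ near }(x^*,t), \tag{2}$$

where $\omega=\max\{0;\ f_i,\ i\in I;\ |f_i|,\ i\in J\}$. Let $T_1$ be the set of $t\in T_0$ such that $\Omega_0=\{0\}$ at every point of $S(t)$.

For any set $A\subset R^n\times R^q$ and $z\in A$, let $\mathcal I^m_z(A)$ be the space of $C^m$ germs at $z$ which vanish on $A$. Put
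$$V_m(A)=\{z\in A\mid \exists F\in\mathcal I^m_z(A):\ \nabla_xF(z)=0,\ \nabla_tF(z)\neq0\}.$$

**Lemma 1.** For $m\ge1$ and $n\ge0$, $\ \dim\pi(V_m(A))\le q-1+n/m$.

*Proof.* Let $\rho(z)$ be the dimension of $\mathcal N_z=\{\nabla F(z)\mid F\in\mathcal I_z^m(A)\}$. Near $z_0\in V_m(A)$, a choice of $\rho(z_0)\ge1$ germs with independent gradients defines a $C^m$ manifold $\mathcal M$ which contains $A$ locally. Its dimension is $l\le n+q-1$.

At a nearby $z\in V_m(A)$ with $\rho(z)=\rho(z_0)$, the normal space of $\mathcal M$ is $\mathcal N_z$. It contains a nonzero vector $(0,w)$, so $\pi|_{\mathcal M}$ has rank at most $q-1$ at $z$. If $l>q-1$, the image of such points has dimension at most $q-1+(l-q+1)/m$, by the Sard-Federer theorem [7, 3.4.3]. If $l\le q-1$, it has dimension at most $q-1$. For each value of $\rho$, countably many neighborhoods suffice. □

**Lemma 2.** Under $A_1$ and $A_2$, $\dim(T_0\setminus T_1)\le q-1+n/k$. Near each point of $T_1$,

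$$p(t)=\min_{x\in X}\max_i g_i(x,t), \tag{3}$$

where $X$ is a finite union of closed cubes and the $g_i$ are finitely many $C^k$ functions, affine in $t$ if the data are.

*Proof.* Let $x^*\in S(t)$ and $0\neq\lambda\in\Omega_0(x^*,t)$. Let $A$ be the common zero set of the constraints active at $(x^*,t)$. By $A_2$, the function $L(\cdot,\cdot,\lambda)$ shows that $(x^*,t)\in V_k(A)$. There are finitely many such sets $A$, so Lemma 1 gives the first claim.

Let $t_0\in T_1$. Cover the compact set $S(t_0)$ by the interiors of finitely many cubes on which (2) holds for $t$ near $t_0$, and let $X$ be their union. Then $p(t)\le f(x,t)+c'\omega(x,t)$ on $X$, for some $c'$. In particular $p$ is upper semicontinuous at $t_0$, and $A_1$ gives $S(t)\subset X$ for $t$ near $t_0$. Hence $p(t)=\min_X(f+c'\omega)$, which has the form (3). □

## 3. LIPSCHITZIAN NEARLY OPTIMAL SOLUTIONS

A *chart* is a $C^1$ map $\varphi(y,t)=(\psi(y,t),t)$ from an open subset of $R^l\times R^q$ into $R^n\times R^q$, $0\le l\le n$, such that $y_1,\dots,y_l$ are among the components of $\psi$.

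A $C^m$ germ $g$ at $z\in A$ is *stationary on $A$* if, for every $z'\in A$ near $z$, there is $F\in\mathcal I^m_{z'}(A)$ with $\nabla_xg(z')=\nabla_xF(z')$. The elements of $\mathcal I_z^m(A)$ are stationary.

Fix a real $\kappa>1$. For an increment $(\eta,h)$ of $(y,t)$, write $\Delta=|\eta|+|h|^{1/\kappa}$.

**Lemma 3.** Let $m,n\ge0$. Every $A\subset R^n\times R^q$ is the union of a set $A_\infty$, with $\dim\pi(A_\infty)\le q-1+n/\kappa$, and of countably many sets $A_j$. Each $A_j$ lies in the range of a chart $\varphi_j$ such that, at every $z=\varphi_j(y,t)\in A_j$:

(a) $F(\varphi_j(y+\eta,t+h))=o(\Delta^m)$ for every $F\in\mathcal I_z^m(A)$;

(b) if $m\ge1$ and $g$ is a $C^m$ germ stationary on $A$, then $g(\varphi_j(y+\eta,t+h))=P(h)+o(\Delta^m)$ for some polynomial $P$.

*Proof.* We use induction on $m+n$. For $m=0$ the identity chart will do. Let $m\ge1$.

Suppose that some $F\in\mathcal I_z^m(A)$ has $\nabla_xF(z)\neq0$. Near $z$, the set $A$ then lies in a $C^m$ graph $x_i=\chi(x',t)$, $x'\in R^{n-1}$. Composition with the parametrization of this graph preserves vanishing germs and stationary germs. The induction hypothesis in dimension $n-1$ therefore decomposes $A$ near $z$. Countably many such neighborhoods cover all points of this kind.

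Let $A'$ be the set of the other points. Put
$$B=\begin{cases}A'\setminus V_m(A)&\text{if } m\ge\kappa\\ A'&\text{otherwise,}\end{cases}\qquad B'=\begin{cases}B\setminus V_{m-1}(B)&\text{if } m-1\ge\kappa\\ B&\text{otherwise.}\end{cases}$$
By Lemma 1 the removed points may be put in $A_\infty$. Apply the induction hypothesis, with $m-1$, to $B'$. We check that its charts have the required properties.

Let $z=\varphi(y,t)$ belong to one of the pieces, and let $g$ be stationary on $A$. By the definition of $A'$, $\nabla_xg$ vanishes on $B$ near $z$. Hence $(\nabla_xg)\circ\varphi=o(\Delta^{m-1})$. Integrating first in $h$ and then in $\eta$, we get

$$g(\varphi(y+\eta,t+h))=g(z)+\int_0^1h^T(\nabla_tg)(\varphi(y,t+\sigma h))\,d\sigma+o(\Delta^m).$$

If $m<\kappa$, the integral is $O(|h|)=o(\Delta^m)$, which proves (a) and (b).

Let $m\ge\kappa$, so that $m\ge2$. If $g\in\mathcal I_z^m(A)$, then $\nabla_tg$ also vanishes on $B$ near $z$, since $V_m(A)$ was removed. The integral is then $o(|h|\Delta^{m-1})$, which proves (a).

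If $\kappa\le m<\kappa+1$, the integral is a linear function of $h$ plus $O(|h|^2)$. Since $2\kappa>m$, this proves (b).

Finally let $m\ge\kappa+1$, and take $z'\in B'$ near $z$. For every $\xi\in R^n$, the function $\xi^T\nabla_xg$ belongs to $\mathcal I^{m-1}_{z'}(B)$. As $z'\notin V_{m-1}(B)$, the equality $\nabla^2_{xx}g(z')\xi=0$ implies $\xi^T\nabla^2_{xt}g(z')=0$. The columns of $\nabla^2_{xt}g(z')$ thus lie in the range of $\nabla^2_{xx}g(z')$, which consists of the $x$-gradients of the functions $\xi^T\nabla_xg$. So the components of $\nabla_tg$ are $C^{m-1}$ germs stationary on $B'$. By induction, the integral is a polynomial plus $o(|h|\Delta^{m-1})$, which proves (b). □

Call $(x,t)\in A$ *accessible in $A$* if, for every nonempty open cone $\mathcal K\subset R^q\setminus\{0\}$, there are points $(x_\nu,t+h_\nu)\in A$ with
$$h_\nu\in\mathcal K,\qquad h_\nu\to0,\qquad |x_\nu-x|^\kappa\le|h_\nu|.$$

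**Lemma 4.** The points of $A$ which are not accessible project onto a set of dimension at most $q-1+n/\kappa$.

*Proof.* Every nonempty open cone contains a cone $\{h\mid e^Th>c|h^\perp|\}$. Here $e$ belongs to a fixed countable dense set of unit vectors, $c$ is a positive integer, and $h^\perp$ is the component of $h$ orthogonal to $e$. Split the inaccessible points into countably many pieces so that, on each piece, one such cone is avoided for $|h|<\delta$, and the piece has diameter less than $\delta$.

Two points $(x,t)$ and $(x',t+h)$ of a piece, ordered so that $e^Th\ge0$, satisfy
$$e^Th\le c|h^\perp|+|x'-x|^\kappa.$$
Cover the values of $(t^\perp,x)$ by $O(s^{1-q-n/\kappa})$ boxes, with sides $s$ in $t^\perp$ and $s^{1/\kappa}$ in $x$. The values of $t$ over each box form a set of diameter $O(s)$. □

**Theorem 1.** Let $1\le r<k$. There is a set $E_1$, with $\dim E_1\le q-1+rn/k$, having the following property. Let $t\in T_1\setminus E_1$, and suppose that $p$ has an expansion of order $r$ at $t$. Then for every $x^*\in S(t)$ there are points $x(h)\in R(t+h)$, defined for small $h$ and differentiable at $h=0$, such that $x(0)=x^*$ and, for the indices active at $(x^*,t)$,

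$$f_i(x(h),t+h)=\begin{cases}p(t+h)+o(|h|^r),& i\in K\\ o(|h|^r),& i\in I\cup J.\end{cases} \tag{4}$$

*Proof.* Divide $\{(x,t)\mid t\in T_1,\ x\in S(t)\}$ according to the active indices, and let $A$ be one of the finitely many parts. Choose an active $i_0\in K$ and put $g=f_{i_0}$, so that $g=p\circ\pi$ on $A$. The active constraints vanish on $A$, and so do the differences $f_i-g$ for active $i\in K$. Since $\Omega_1\neq\emptyset$, $g$ is stationary on $A$.

Apply Lemma 3 with $m=k$ and $\kappa=k/r$. Let $E_1$ consist of the projections of the sets $A_\infty$ and of the inaccessible points of the sets $A_j$. Its dimension is as stated, by Lemma 4.

Let $t\notin E_1$, so that $(x^*,t)=\varphi_j(y,t)$ is accessible in some $A_j$. The polynomial $P$ given by (b) may be truncated to degree $r$. For the points in the definition of accessibility we have $|\eta|\le|x_\nu-x^*|$, hence $\Delta\le2|h_\nu|^{1/\kappa}$. Therefore
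$$p(t+h_\nu)=P(h_\nu)+o(|h_\nu|^r).$$
A nonzero polynomial of degree at most $r$ is bounded below in absolute value by a positive multiple of $|h|^r$, near $0$, on some open cone. It follows that $P$ is the expansion of $p$.

By (a) and (b), the $C^1$ map $h\mapsto\psi_j(y,t+h)$ satisfies (4). By (2), a correction of size $o(|h|^r)$ makes it feasible. This correction preserves (4) and differentiability at $0$. □

The next example shows that exact optimal solutions cannot replace the points $x(h)$.

**Example 1.** Let $\chi:R\to[-1,1]$ be continuous. Take a $C^\infty$ function $f_0\ge0$ on $R^2$ whose zero set is $\{x_1=\chi(x_2)\}$, and minimize it subject to $x_2=t$ and $-2\le x_1\le2$. The only optimal solution is $(\chi(t),t)$, which may be nowhere Hölder continuous.

## 4. EXPANSIONS AND DERIVATIVES FOR THE OPTIMAL VALUE FUNCTION

Cubes are closed and parallel to the axes. For an integer $M\ge2$, the *children* of a cube in $R^q$ are the $M^q$ equal cubes into which it divides.

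We use the following standard facts on semialgebraic families ([6], and [20, Chapter 5] for the last one).

- Sets defined from a family by a fixed first-order formula form a family, and selections can be made within a family.
- The domain of a function of one variable splits into a bounded number of points and intervals, on each of which the function is $C^1$ and monotone.
- For each $D$, a function of $q$ variables is $C^D$ outside a closed set of dimension less than $q$. Boundaries of sets also have dimension less than $q$.
- A set of dimension less than $q$ meets at most $CM^{q-1}$ children of any cube, where $C$ depends only on the family.

In the next two lemmas, $D\ge1$ is an integer, $Q_0$ is a cube, and
$$p_a(t)=\Phi_a(t,e_a(t)),\qquad t\in Q_0,\quad a=1,\dots,N.$$
The $\Phi_a$ are locally Lipschitz functions from one semialgebraic family, and are 1-Lipschitz in their second argument. The maps $e_a$ are $v$-Lipschitz, $v\ge0$, and need not be semialgebraic. We assume $|\Phi_a(t,e_a(t'))|\le C_0$ for $t,t'\in Q_0$. The constants $C$ depend only on the family, $D$ and $C_0$. It is essential that they do not depend on $M$.

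**Lemma 5.** Let $Q\subset Q_0$ be a cube with side $l$ and center $t_Q$, and put $\Psi_a=\Phi_a(\cdot,e_a(t_Q))$. All but $CM^{q-1}$ children of $Q$ are *good for $a$*, in the following sense. On such a child, $p_a-\Psi_a$ is $CMv$-Lipschitz, and $\Psi_a$ is $C^D$ with derivatives of order $D$ bounded by $C(M/l)^D$.

*Proof.* For $|\eta|\le\sqrt q\,vl$, put
$$\Theta(t,\eta)=\Phi_a(t,e_a(t_Q)+\eta)-\Psi_a(t).$$
Then $|\Theta|\le\sqrt q\,vl$. Let $G_i$ be the set of $t\in Q$ at which the right partial derivative satisfies $|\partial_i^+\Theta(t,\eta)|>C_1Mv$ for some such $\eta$.

Suppose that $G_i$ contains a segment of length $l/M$ parallel to the $i$-th axis. Select a corresponding semialgebraic $\eta(\tau)$ along it. At all but finitely many points,
$$C_1Mv<\Big|\frac{d}{d\tau}\Theta(t(\tau),\eta(\tau))\Big|+|\eta'(\tau)|.$$
The functions differentiated here have size $O(vl)$ and boundedly many monotone pieces. Integration gives $C_1vl<Cvl$, which is impossible for $C_1$ large. So no child is contained in $G_i$, and a child which meets $G_i$ meets its boundary. We discard these $O(M^{q-1})$ children.

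On the others, $p_a(t)-\Psi_a(t)=\Theta(t,e_a(t)-e_a(t_Q))$ has right Dini derivatives along the axes bounded by $C_1Mv+v$. This gives the Lipschitz estimate.

Discard also the children which meet the set where $\Psi_a$ is not $C^D$, or the boundary of one of the sets
$$\{|\partial^\alpha\Psi_a|>C_0(2DM/l)^D\},\qquad|\alpha|=D.$$
A remaining child is inside or outside each of these sets. It cannot be inside, for the finite difference of order $\alpha$ with step $l/(MD)$ would then exceed $2^DC_0$. □

The point of the next lemma is that its bound is linear in $N$.

**Lemma 6.** Consider the descendants of $Q_0$ of generation $j\ge1$, and let $\Lambda$ be their side. On all but $C_MN(CM^{q-1})^j$ of them,
$$\min_ap_a=\Psi+\chi,$$
where $\Psi$ is $C^D$ with derivatives of order $D$ bounded by $C\Lambda^{-D}$, and $\chi$ is $C^jMv$-Lipschitz. Only $C_M$ depends on $M$.

*Proof.* On each cube $Q$ of generation $m$ we construct a finite family $\mathcal F(Q)$ whose minimum is $\min_ap_a$. Each member differs from some $p_a$ by a $\theta_m$-Lipschitz function. We start with $\mathcal F(Q_0)=(p_1,\dots,p_N)$ and $\theta_0=0$. Given $\mathcal F(Q)$, put $\theta=\theta_m+CMv$, with $C$ as in Lemma 5, and $\theta'=(4\sqrt q+2)\theta$.

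*Step 1: two functions.* Say that $g,g'\in\mathcal F(Q)$ *conflict* in a child if $g-g'$ has a zero there and is not $\theta'$-Lipschitz there. We claim that they conflict in at most $CM^{q-1}$ children.

Let $a,a'$ be their indices, and put $U=\Psi_a-\Psi_{a'}$. Classify the points of differentiability of $U$ as follows. The first class is defined by $\max_i|\partial_iU|\le4\theta$. Elsewhere, the class is given by the first index $i$ attaining this maximum and by the sign of $\partial_iU$. Discard the $O(M^{q-1})$ children which meet the boundary of a class or are not good for both $a$ and $a'$. Each remaining child lies in one class, and on it $g-g'-U$ is $2\theta$-Lipschitz. There is no conflict in the first class.

Consider a maximal run of consecutive remaining children of class $(i,\pm)$ in a column parallel to the $i$-th axis. Let $l'$ be the side of a child. If $t,t'$ lie in the run and $b=t'_i-t_i\ge3ql'$, then
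$$|U(t')-U(t)|>4\theta\,(b-(q-1)l')\ge2\theta\,|t'-t|.$$
So $g-g'$ cannot vanish at both points, and its zeros meet at most $3q+2$ children of the run. Each run ends at the boundary of $Q$ or at a discarded child. There are thus $O(M^{q-1})$ runs, and the claim follows.

*Step 2: the new families.* In a child $Q'$, keep only the members of $\mathcal F(Q)$ which are *present*, that is, which attain the minimum somewhere in $Q'$. The difference of two present members has a zero in $Q'$.

Select a maximal subfamily of present members in which no difference is $2\theta'$-Lipschitz on $Q'$. Attach every other present member to a selected one from which it differs by a $2\theta'$-Lipschitz function. The minima of these groups form $\mathcal F(Q')$. We may take $\theta_{m+1}=\theta_m+2\theta'$, so that $\theta_j\le C^jMv$.

*Step 3: counting.* Write $N_Q$ for the size of $\mathcal F(Q)$. Any two members selected in $Q'$ conflict there. By Step 1,

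$$\sum_{Q'}N_{Q'}(N_{Q'}-1)\le CM^{q-1}N_Q(N_Q-1). \tag{5}$$

Next, sort the members of $\mathcal F(Q)$ into at most $2^{M^q}$ types, according to the set of children in which they are present. Fix a reference member of each type. In $Q'$, at most one selected member of a given type does not conflict with its reference. Indeed, the reference is present in $Q'$, so two such members would differ from it by $\theta'$-Lipschitz functions, and from each other by a $2\theta'$-Lipschitz function. With $N_0=M^q2^{M^q}$, Step 1 now gives

$$\sum_{Q'}N_{Q'}\le N_0+CM^{q-1}N_Q. \tag{6}$$

Put $W(Q)=N_Q\min(N_Q-1,N_0)$. Using (5) if $N_Q-1\le N_0$, and (6) otherwise, we obtain
$$\sum_{Q'}W(Q')\le CM^{q-1}W(Q).$$
Hence at most $N_0N(CM^{q-1})^j$ cubes of generation $j$ have $N_Q\ge2$.

Finally, by Lemma 5, for each $a$ at most $(CM^{q-1})^j$ cubes of generation $j$ lie in no cube of generations $1,\dots,j$ which is good for $a$. Discard these too, for every $a$. On a remaining cube the minimum is some $p_a$ plus a $\theta_j$-Lipschitz function, and a good cube containing it supplies $\Psi$. □

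**Theorem 2.** Let $p$ have the form (3), let $1\le r\le k$, and let $d$ be given by (1). The set where $p$ has no expansion of order $r$ has dimension at most $q-1+d$.

*Proof.* We may assume $d<1$, hence $r<k$, and restrict attention to $t\in[0,1]^q$. Fix $r'\in\,]r,r+1[$ close to $r$, a small $\delta>0$, and an integer $D\ge r'/\delta$. For small $s=2^{-\nu}$, put
$$\Lambda=s^{1-\delta},\qquad\rho=s^{r'/k},\qquad v=s^{r'-1+\delta},\qquad l_0=v^{1/(k-1)}.$$
In the affine case take instead $v=0$ and $l_0=1$. Since $r<k$, we have $\rho\le l_0$ and $\Lambda/l_0\to0$.

Divide $X$ into $N=O(\rho^{-n})$ cubes $X_a$, with centers $x_a$ and sides at most $\rho$. Let $Q_0$ be a cube of side at most $l_0$ which meets $[0,1]^q$. Let $G_{ai}$ be the Taylor polynomial of degree $k-1$ of $g_i$ at the center of $X_a\times Q_0$. For $|\alpha|<k$, define
$$e_{ai\alpha}(t)=\frac{\rho^{|\alpha|}}{\alpha!}\,\partial_x^\alpha(g_i-G_{ai})(x_a,t).$$
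On $Q_0$, the gradient of this function is $O(\rho^{|\alpha|}l_0^{k-|\alpha|-1})=O(v)$. Put
$$\Phi_a(t,e)=\min_{x\in X_a}\max_i\Big[G_{ai}(x,t)+\sum_{|\alpha|<k}e_{i\alpha}\Big(\frac{x-x_a}{\rho}\Big)^\alpha\Big].$$
Taylor's formula in $x$ gives

$$p(t)=\min_a\Phi_a(t,e_a(t))+O(s^{r'})\quad\text{on }Q_0. \tag{7}$$

In the affine case, let $G_{ai}$ be the Taylor polynomial in $x$ alone. It is affine in $t$, and (7) holds with $e_a=0$.

After a fixed rescaling of $e$, Lemma 6 applies, with a family and a bound $C_0$ independent of $s$. Choose $M$ so large that its constant satisfies $C\le M^\delta$. Let $j$ be the largest integer with $l=M^j\Lambda\le l_0$. Then $C^j\le s^{-\delta}$.

Use the grid of cubes $Q_0$ of side $l$, and its translates by the vectors in $\{0,\Lambda/2\}^q$. Let $E_\nu$ be the union of all the cubes of side $\Lambda$ excluded by Lemma 6. Their number is
$$O\big(l^{-q}Ns^{-\delta}(l/\Lambda)^{q-1}\big)=O\big(Nl_0^{-1}s^{1-q-\delta}\big)=O(s^{-\gamma}),$$
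where $\gamma\to q-1+d$ as $r'\to r$ and $\delta\to0$. The points which belong to infinitely many $E_\nu$ therefore form a set of dimension at most $\gamma/(1-\delta)$.

Let $t$ be any other point. For large $\nu$, the cube $t+[-s,s]^q$ lies in a cube of side $\Lambda$ from one of the grids, and that cube is not excluded. Apply Taylor's formula to $\Psi$ and replace $\chi$ by $\chi(t)$. With (7), we obtain a polynomial $P_\nu$ of degree less than $D$ such that
$$|p(t+h)-P_\nu(h)|=O\big(s^{r'}+(s/\Lambda)^D+s^{-\delta}vs\big)=O(2^{-\nu r'}),\qquad h\in[-s,s]^q.$$

The coefficient of $h^\alpha$ in $P_{\nu+1}-P_\nu$ is then $O(2^{-\nu(r'-|\alpha|)})$. For $|\alpha|\le r$, the coefficients of $P_\nu$ converge at this rate. For $|\alpha|>r$, they are $O(2^{\nu(|\alpha|-r')})$. The limits for $|\alpha|\le r$ thus define a polynomial $P$ with $p(t+h)=P(h)+O(|h|^{r'})$. It remains to let $r'\to r$ and $\delta\to0$. □

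Theorems 1 and 2 combine to give the main result.

**Theorem 3.** Assume $A_1$ and $A_2$, let $1\le r\le k$, and let $d$ be given by (1). There is a set $E$ with $\dim E\le q-1+d$ such that the following holds for every $t\in T_0\setminus E$ and every $x^*\in S(t)$.

(i) The function $p$ has an expansion $P$ of order $r$ at $t$.

(ii) There are points $x(h)\in R(t+h)$, differentiable at $h=0$, with $x(0)=x^*$ and
$$f(x(h),t+h)=p(t+h)+o(|h|^r).$$

(iii) $\Omega_1(x^*,t)$ is nonempty, and $\nabla p(t)=\nabla_tL(x^*,t,\lambda)$ for every $\lambda\in\Omega_1(x^*,t)$.

(iv) If $r\ge2$, then for every $h$,
$$h^T\nabla^2P(0)\,h=\min_{y\in Y(h)}\ \max_{\lambda\in\Omega_1(x^*,t)}\ (y,h)^T\,\nabla^2L(x^*,t,\lambda)\,(y,h).$$
Here the derivatives of the data are taken in $(x,t)$. The set $Y(h)$ consists of the $y$ such that, for the active indices, $\nabla f_i(x^*,t)^T(y,h)$ is at most $\nabla p(t)^Th$ for $i\in K$, at most $0$ for $i\in I$, and $0$ for $i\in J$.

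*Proof.* We may assume $d<1$. Remove $T_0\setminus T_1$, and cover $T_1$ by countably many neighborhoods as in Lemma 2. Then Theorem 2 gives (i), and Theorem 1 gives (ii) together with (4).

For every $\lambda\in\Omega_1(x^*,t)$, (4) yields
$$L(x(h),t+h,\lambda)=p(t+h)+o(|h|^r).$$
Since $\nabla_xL(x^*,t,\lambda)=0$, the first-order terms give (iii). If $r\ge2$, the second-order terms show that the quadratic form in (iv), at $y=x'(0)h$, equals $h^T\nabla^2P(0)h$ for every $\lambda$. This $y$ belongs to $Y(h)$, by (4).

Now take any $y\in Y(h)$, and put $b_i=(y,h)^T\nabla^2f_i(x^*,t)(y,h)$. Consider the linear program in $(w,\sigma)$, over the active indices,
$$\min\sigma\quad\text{s.t.}\quad\nabla_xf_i(x^*,t)^Tw+b_i\ \begin{cases}\le\sigma,&i\in K\\ \le0,&i\in I\\ =0,&i\in J.\end{cases}$$
Its dual is the maximization in (iv), so it has a solution $(w,\sigma)$ with $\sigma$ equal to that maximum. As $s\downarrow0$, the point $x^*+sy+s^2w/2$ violates the constraints of $P(t+sh)$ by $o(s^2)$. By (2),
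$$p(t+sh)\le p(t)+s\nabla p(t)^Th+s^2\sigma/2+o(s^2).$$
Hence $h^T\nabla^2P(0)h\le\sigma$, which completes (iv). □

The conclusions of Theorem 3 do not involve $k$. For $C^\infty$ data they therefore hold for all $r$ simultaneously outside a set of dimension at most $q-1$.

Consider in particular the program of [8], with uniformly compact feasible sets and with $H_2$ satisfied at the optimal solutions for $t\in\,]0,t_0[$. Outside a set of dimension at most $n/k$, the derivative at a feasible $t$ is $-\lambda^Tu$, for every optimal solution and every Kuhn-Tucker multiplier. The min-max formula of [8, Theorem 3] thus holds there without any second-order condition.

## 5. ACCURACY OF THE BOUNDS

The examples rest on a construction of the type introduced by Whitney [18]. The Hölder parametrization in its first step is known (see Balka-Keleti [2]); we include the argument.

**Lemma 7.** Let $k'>k$, and let $\Gamma$ be a nonempty compact subset of the sequence space $\ell^1$, with upper box dimension less than $n/k'$. There are $C^k$ functions $w\ge0$ and $F_1,F_2,\dots$ on $R^n$ such that, with $F=(F_i)$ and $Z=\{w=0\}$:

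- $F(Z)=\Gamma$, $\ \operatorname{dist}(F(x),\Gamma)\le w(x)$, and $w(x)\to\infty$ as $|x|\to\infty$;
- the gradients of $w$ and of the $F_i$ vanish on $Z$;
- $|\partial^\alpha F_i|\le C\mu_i^{1-|\alpha|/k'}$ for $|\alpha|\le k$, where $\mu_i=\max_{\gamma\in\Gamma}|\gamma_i|$.

*Proof.* Choose $a$ strictly between the box dimension of $\Gamma$ and $n/k'$. Take $2^{-j}$-nets $\Gamma_j\subset\Gamma$, beginning with a single point, such that $\sum_j2^{-ja}\#\Gamma_j<\infty$. Join each point of $\Gamma_{j+1}$ to a nearest point of $\Gamma_j$ by an edge of length $2^{-ja}$.

The resulting tree has finite length. Traversing its finite subtrees and passing to a limit gives a Lipschitz map of $[0,1]$ onto its completion. The ends of the tree form a closed set which maps onto $\Gamma$. Two ends which separate at level $j$ are at distance at least $2^{-ja}$, while their images are at distance $O(2^{-j})$. So $\Gamma$ is the image of a compact subset of $[0,1]$ under a map of Hölder exponent $1/a$.

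The $n$-fold product of the Cantor set of ratio $\vartheta<1/2$ maps onto $[0,1]$, by digits in base $2^n$, with Hölder exponent $n\log2/\log(1/\vartheta)$. Taking $\vartheta$ close to $1/2$ and composing, we obtain a compact $Z\subset R^n$ and a surjection $F:Z\to\Gamma$ with
$$\|F(x)-F(x')\|\le C|x-x'|^{k'}.$$

Outside $Z$, put $F=\sum_m\phi_mF(z_m)$. Here $(\phi_m)$ is a Whitney partition of unity, and $z_m\in Z$ is nearest to the support of $\phi_m$ [17, Chapter VI]. With $\varrho=\operatorname{dist}(x,Z)$, we have $\operatorname{dist}(F(x),\Gamma)\le C\varrho^{k'}$, $|F_i|\le\mu_i$, and
$$|\partial^\alpha F_i|\le C\varrho^{-|\alpha|}\min(\varrho^{k'},\mu_i),\qquad1\le|\alpha|\le k.$$
This gives the assertions on the $F_i$. For $w$, take a large multiple of the $k'$-th power of the regularized distance to $Z$ [17, Chapter VI]. □

**Theorem 4.** Let $1\le r\le k$, let $d$ be either value in (1), and let $0<d'<\min(1,d)$. There is a $C^k$ program of the corresponding kind, satisfying $A_1$ and $A_2$, whose optimal value has no expansion of order $r$ on a set of dimension at least $q-1+d'$.

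For $r=1$, the program has a smooth objective and one inequality constraint with right-hand side $t_1$. It has a Kuhn-Tucker multiplier and satisfies $H_2$ at every optimal solution, and even the directional derivative fails to exist on that set. For $r\ge2$, it has no constraints and $K$ has two elements.

*Proof.* It suffices to treat $q=1$, since further parameters can be left out of the data.

*The case $r=1$.* Let $E\subset[0,1]$ be the symmetric Cantor set of ratio $\vartheta=2^{-1/d'}$. Its Hausdorff and box dimensions are $d'$. Apply Lemma 7 to $\Gamma=\{(\tau,-\tau)\mid\tau\in E\}$, with $k'$ close to $k$. For $0<t<1$, consider
$$\min\ F_2(x)+2w(x)\quad\text{s.t.}\quad F_1(x)+2w(x)\le t.$$
For every $x$ there is $\tau\in E$ with $F_1+2w\ge\tau+w$ and $F_2+2w\ge-\tau+w$. It follows that the feasible sets are uniformly compact, that the optimal solutions lie in $Z$, and that
$$p(t)=-\max\{\tau\in E\mid\tau\le t\}.$$
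The gradients vanish on $Z$, so $0$ is a Kuhn-Tucker multiplier. Condition $H_2$ holds with $u=1$.

All but countably many $t\in E$ lie in the left subinterval at infinitely many steps of the construction of $E$. At such a step, let $\tau$ be the right end of the gap removed. The difference quotient of $p$ from $t$ to $\tau$ is $-1$. Its limit just to the left of $\tau$ is at least $-1+(1-2\vartheta)$. So $p$ has no right derivative at $t$.

*The case $r\ge2$.* Put $b=(r-1)/(k'-1)$ in the general case and $b=0$ in the affine case. Choose $k'>k$ and $0<\alpha<n/k'$ so that $d'\le r\alpha+b<1$. Let $a=r\alpha/(1-b)$, so that $\alpha<a<1$.

Take increasing integers $j_\nu$ with $j_0=0$ and $j_{\nu+1}/j_\nu\to\infty$. Put $i_\nu=\lfloor bj_\nu\rfloor$; when $b>0$ we require $i_\nu>j_{\nu-1}$. For $\nu\ge1$, set
$$s_\nu=2^{-j_\nu},\qquad l_\nu=2^{-i_\nu},\qquad\beta_\nu=s_\nu^{r-1}.$$

Let $\mathcal D$ consist of the integers $m\ge1$ which satisfy $\lfloor am\rfloor>\lfloor a(m-1)\rfloor$ or lie in some interval $]j_{\nu-1},i_\nu]$, with all the integers $j_\nu+1$ and $j_\nu+2$ removed. Put
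$$E=\Big\{\sum_{m\in\mathcal D}\epsilon_m2^{-m}\ \Big|\ \epsilon_m\in\{0,1\}\Big\}.$$
The dimension of such a set is the lower density of $\mathcal D$ [3, Chapter 1]. Here this is $b+a(1-b)=r\alpha+b\ge d'$.

Let $\Theta_\nu$ be the set of numbers $s_\nu/2+\sum\epsilon_m2^{-m}$, where the sum is over $m\in\mathcal D\cap\,]i_\nu,j_\nu]$. For $\tau\in\Theta_\nu$, define
$$\sigma_{\nu\tau}(t)=\begin{cases}\beta_\nu l_\nu\sin(\pi(t-\tau)/l_\nu)&\text{in the general case}\\ \beta_\nu(t-\tau)&\text{in the affine case.}\end{cases}$$
In both cases $|\sigma_{\nu\tau}(t)|\ge\beta_\nu\operatorname{dist}(t,\tau+l_\nu\mathbb Z)$. Consider, for $|t|<1$,
$$p(t)=\min\Big\{0,\ \inf_{\nu,\tau}\big(|\sigma_{\nu\tau}(t)|-s_\nu^r/4\big)\Big\}.$$

We have $E\subset s_\nu\mathbb Z+[0,s_\nu/4]$ and $\tau+l_\nu\mathbb Z\subset s_\nu\mathbb Z+s_\nu/2$. Hence $p=0$ on $E$. Since $E$ has no isolated point, an expansion of order $r$ at $t\in E$ would be zero. However, truncating the digits of $t$ at $j_\nu$ and adding $s_\nu/2$ gives a zero $t_\nu$ of some $\sigma_{\nu\tau}$. Thus
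$$|t_\nu-t|\le s_\nu,\qquad p(t_\nu)\le-s_\nu^r/4,$$
and there is no expansion of order $r$ at $t$.

It remains to realize $p$ as an optimal value. Write $\sigma_{\nu\tau}=A\xi_\nu+B\zeta_\nu$, where $(\xi_\nu,\zeta_\nu)$ is $(\sin(\pi t/l_\nu),\cos(\pi t/l_\nu))$ or $(t,1)$. The coefficients $A,B$ are bounded by $\beta_\nu l_\nu$ and are $C\beta_\nu$-Lipschitz in $\tau$. Label the coordinates of $\ell^1$ as $(c,A_1,B_1,A_2,B_2,\dots)$. To $(\nu,\tau)$ associate the point with $c=s_\nu^r/4$, $(A_\nu,B_\nu)=(A,B)$, and all other coordinates zero. Together with $0$, these points form a compact set $\Gamma$.

We count the balls of radius $C\varepsilon$ needed to cover $\Gamma$.

- One ball covers the points of all the stages $\nu$ with $\beta_\nu l_\nu\le\varepsilon$. There are $O(\log(1/\varepsilon))$ other stages.
- If $\varepsilon\le s_\nu^r$, stage $\nu$ has $O((l_\nu/s_\nu)^a)=O(s_\nu^{-r\alpha})=O(\varepsilon^{-\alpha})$ points.
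- If $s_\nu^r<\varepsilon<\beta_\nu l_\nu$, stage $\nu$ is covered by $O((\beta_\nu l_\nu/\varepsilon)^a)$ balls. This is $O(\varepsilon^{-\alpha})$, because it is so at $\varepsilon=s_\nu^r$ and $a>\alpha$.

So $\Gamma$ has upper box dimension at most $\alpha$. Lemma 7 gives $w$ and $F=(c,A_1,B_1,\dots)$. Put
$$G(x,t)=\sum_\nu\big(A_\nu(x)\xi_\nu(t)+B_\nu(x)\zeta_\nu(t)\big).$$
In the general case $\beta_\nu l_\nu\le l_\nu^{k'}$, so the derivatives of order at most $k$ of the $\nu$-th term are $O(l_\nu^{k'-k})$. In the affine case they are $O(\beta_\nu^{1-k/k'})$, locally uniformly. Hence $G$ is of class $C^k$.

Take the objective
$$\max\{G(x,t),-G(x,t)\}-c(x)+2w(x).$$
For $|t|<1$, the quantity $|G|-c$ is a 1-Lipschitz function of $F(x)\in\ell^1$, and the minimum of that function over $\Gamma$ is $p(t)$. The objective is therefore at least $p(t)+w(x)$, which gives $A_1$, and its minimum is $p(t)$ because $F(Z)=\Gamma$. Assumption $A_2$ is void. □

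With one additional variable, the examples for $r\ge2$ become programs with a smooth objective which satisfy the Mangasarian-Fromovitz condition. For a smooth objective and $r\ge2$, the best exponent therefore lies between the values of $\min(1,d)$ for $n-1$ and for $n$ variables. We have not determined it exactly.
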